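\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\KG}{\mathrm{KG}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{\sc Theorem}[section]
\newtheorem{lemma}[theorem]{\sc Lemma}
\newtheorem{proposition}[theorem]{\sc Proposition}
\newtheorem{definition}[theorem]{\sc Definition}

\begin{document}

\title{What a Submodular Value of Information Guarantees\\ for the Knowledge-Gradient Policy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Bayesian ranking and selection with $N$ measurements and a submodular value of information. Wang and Powell state that the knowledge-gradient policy then attains a fraction $1-1/e$ of the optimal prior-value, a criterion that scores the allocation of a policy on fresh data. We ask what submodularity implies for the improvement that the policy actually earns, and we find the order of the worst case under both criteria. For independent normal beliefs in which the noise variance is at most $K$ times each prior variance, both worst-case ratios are of order $\min\{1,\sqrt{\log N/\min(N,K)}\}$. The policy is therefore within a constant factor of the optimal sequential policy when $K=O(\log N)$. For unrestricted noise the ratio is of order $\sqrt{\log N/N}$, which disproves the $1-1/e$ bound. A fixed allocation, by contrast, is within a constant factor of the sequential optimum at every noise level. For correlated normal beliefs the worst ratio of prior-values is of order $1/N$, and the ratio of actual improvements has infimum zero for every $N\ge2$.
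\end{abstract}

\section{Introduction}

In a ranking and selection (R\&S) problem, a decision maker spends a budget of noisy measurements on a finite set of alternatives and then picks the one that looks best. When each measurement is a laboratory experiment or a long simulation, the budget may be smaller than the number of alternatives. Asymptotic results say little in that case. One would rather know what fraction of the achievable improvement a policy collects with the budget at hand.

The Bayesian formulation goes back to Raiffa and Schlaifer \cite{RS}. Gupta and Miescke proposed taking the measurement with the largest expected one-step gain \cite{GM}. Frazier et al.\ developed this rule as the knowledge-gradient (KG) policy and proved its consistency and an additive bound on its suboptimality \cite{FPD08,FPD09}. Ryzhov found its limiting sampling proportions \cite{Ry}. Li and Gao bounded its error probability and simple regret for fixed true means, after a random time or an initial stage of forced sampling \cite{LG}. Constant-factor guarantees are known for other policies, built from linear programs, from Guha and Munagala \cite{GuM} to the recent work of Guha \cite{Gu}. Those guarantees concern the whole nonnegative terminal reward, including the part that is available without measuring.

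A second line of work relies on diminishing returns. Greedy selection attains a fraction $1-1/e$ of the optimum for monotone submodular functions \cite{NWF}, and Golovin and Krause extended this to adaptive submodular functions \cite{GK}. Wang and Powell showed that adaptive submodularity fails for independent normal beliefs with noise \cite{WP}. They turned to the weaker hypothesis that the value of information of a \emph{fixed} allocation is submodular, and introduced the prior-value of a policy. Their Theorem 4.14 states that KG then attains a fraction $1-(1-1/N)^N$ of the optimal prior-value. The hypothesis can fail: Frazier and Powell studied its failure through S-shaped value curves \cite{FP}, and Shperberg and Shimony identified submodular and supermodular cases \cite{SS}. We know of no work on what the hypothesis implies, when it does hold, for the actual R\&S objective.

We answer this question for normal beliefs. The table gives the order of the worst case over all instances with a submodular value of information. Here $V$ is the actual expected improvement, $F$ is the prior-value, and a star marks the optimum over all sequential policies.
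\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $V^{\KG}/V^*$ & $F^{\KG}/F^*$ & $F^*/V^*$\\ \hline
independent beliefs & $\sqrt{\log N/N}$ & $\sqrt{\log N/N}$ & $1$\\
correlated beliefs & $0$ & $1/N$ & $0$
\end{tabular}
\end{center}
For independent beliefs we also find the sharp dependence on the noise level. It yields a constant-factor guarantee for KG against the sequential optimum, with arbitrary prior means and any number of alternatives, whenever the noise variance is $O(\log N)$ times each prior variance. The middle column shows that Theorem 4.14 of \cite{WP} is false, already for a nondegenerate independent normal prior with common noise.

The prior-value has a counterpart in stochastic probing, the random-walk nonadaptive strategy of Gupta et al.\ \cite{GNS}. Bradac et al.\ proved that this strategy retains half of the adaptive value when the \emph{realized} utility is a monotone submodular function of independent outcomes \cite{BSZ}. Their theorem does not apply here, because the realized utility is neither monotone nor submodular and repeated measurements are dependent. Our positive results come from a structure lemma, which shows that submodularity on average leaves only a bounded number of alternatives for which repeated measurement matters much.

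Sections 2 and 3 set up the model and the policy. Section 4 proves the guarantees for independent beliefs, and Section 5 gives the matching instance. Section 6 treats correlated beliefs. The longer proofs are in the appendix.

\section{Ranking and Selection Problems}

There are $M\ge2$ alternatives with unknown means $\mu\sim\mathcal N(\theta^0,\Sigma^0)$. Measuring $x$ returns $\mu_x$ plus independent $\mathcal N(0,\sigma_W^2)$ noise, where $\sigma_W>0$. A policy $\pi$ takes $N\ge2$ measurements in sequence. We write $\mathcal F^n$ for the history of the first $n$ measurements, $\theta^n=\E[\mu\mid\mathcal F^n]$, and $Z_x$ for the total number of measurements of $x$. The final choice maximizes $\theta_x^N$, so its expected reward is $\E\max_x\theta_x^N$.

For independent beliefs we take prior variances $\sigma_x^2>0$ and set
\[
\kappa_x=\frac{\sigma_W^2}{\sigma_x^2},\qquad s_x(k)=\frac{\sigma_x^2\,k}{k+\kappa_x}.
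\]
After a fixed number $k$ of measurements, the posterior mean of $x$ is a random variable $X_x(k)\sim\mathcal N(\theta_x^0,s_x(k))$. These variables are independent across $x$.

We may regard a measurement of $x$ as a unit-time increment of a Brownian motion with drift $\mu_x$ and variance parameter $\sigma_W^2$. The increment is sufficient for $\mu_x$. Hence, for independent beliefs and any policy, the sequences $(\theta_x^n)_n$ extend to orthogonal continuous martingales with quadratic variations $\langle\theta_x\rangle_N=s_x(Z_x)$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line. We have not tried to optimize them. Logarithms are natural.

\section{Knowledge Gradient}

At time $n$ the KG policy measures an alternative that maximizes
\[
\nu_x^n=\E\big[\max_y\theta_y^{n+1}-\max_y\theta_y^n\bigm|\mathcal F^n,\ x\text{ is measured}\big].
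\]
Our results hold for every way of breaking ties.

Let $\phi$, $\Phi$ and $\bar\Phi$ be the standard normal density, distribution function and tail, and let $\phi_s$ be the $\mathcal N(0,s)$ density. For $\delta\ge0$ and a standard normal $\zeta$, define
\[
g(\delta,s)=\E(\sqrt s\,\zeta-\delta)^+=\sqrt s\,\phi(\delta/\sqrt s)\int_0^\infty t\,e^{-t\delta/\sqrt s-t^2/2}\,dt,
\]
with $g(\delta,0)=0$. The function $g$ is convex and decreasing in $\delta$, and $g(\delta,s)=\sqrt s\,g(\delta/\sqrt s,1)$. We use the elementary facts
\begin{gather}
\partial_\delta g=-\bar\Phi(\delta/\sqrt s),\qquad \partial_sg=\tfrac12\phi_s(\delta),\qquad \partial_s^2g=\frac{\delta^2-s}{4s^2}\,\phi_s(\delta),\label{g1}\\
ce^{-\delta^2}\le g(\delta,1)\le\phi(\delta),\qquad g(\delta,s)\ge\sqrt{s/2\pi}-\delta,\label{g2}\\
g(\delta,s')\ge\exp\Big(\frac{\delta^2}2\Big(\frac1s-\frac1{s'}\Big)\Big)\,g(\delta,s)\qquad(s'\ge s>0).\label{g3}
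\end{gather}
The last one holds because the integral formula shows that $e^{\delta^2/2s}g(\delta,s)$ increases in $s$. For independent beliefs, if $x$ has been measured $k$ times, then \cite{FPD08}
\begin{equation}\label{kg}
\nu_x^n=g\Big(\big|\theta_x^n-\max_{y\ne x}\theta_y^n\big|,\ s_x(k+1)-s_x(k)\Big).
\end{equation}

\section{Finite-time Analysis for Independent Beliefs}

For $K\ge1$ put
\[
\rho(N,K)=\min\bigg\{1,\sqrt{\frac{\log N}{\min(N,K)}}\bigg\}.
\]
Our goal is Theorem \ref{lower}: if all $\kappa_x\le K$, then KG collects a fraction $c\,\rho(N,K)$ of the optimal improvement. We first recall the two ways of valuing a policy. We then describe the priors that submodularity allows, use this description to bound every policy from above, and finally bound KG from below.

\subsection{The Value of Information and the Value of a Policy}

An allocation is a vector $z$ of nonnegative integers. Its value of information $v(z)$ is the expected increase in the largest posterior mean when each $x$ is measured $z_x$ times. By Jensen's inequality $v$ is nondecreasing. We write $e_x$ for a unit vector and $1_S=\sum_{x\in S}e_x$.

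\begin{definition}[\cite{WP}]
The posterior value and the prior-value of a policy $\pi$ are
\[
V^\pi=\E^\pi\max_x\theta_x^N-\max_x\theta_x^0,\qquad F^\pi=\E^\pi v(Z).
\]
Their suprema over all policies are $V^*$ and $F^*$.
\end{definition}

Thus $V^\pi$ is the actual improvement, and $V^{\KG}=\E\sum_{n<N}\max_x\nu_x^n$. The number $F^*$ is the value of the best fixed allocation, so $F^*\le V^*$. Let
\[
u=\max_xv(e_x).
\]
The first step of KG gives $V^{\KG}\ge u$ and $F^{\KG}\ge u$. The hypothesis of \cite{WP} is the following.

\begin{assumption}\label{A}
For every allocation $z$ and all $x,y$, including $x=y$,
\[
v(z+e_x+e_y)-v(z+e_x)-v(z+e_y)+v(z)\le0.
\]
\end{assumption}

\subsection{The Structure of Submodular Instances}

In the rest of this section beliefs are independent and Assumption \ref{A} holds. Shift and order the prior means so that $\theta_x^0=-\delta_x$ with $0=\delta_1\le\delta_2\le\cdots\le\delta_M$.

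\begin{lemma}\label{structure}
The alternatives can be partitioned into a core $\cC\supseteq\{1,2\}$, a remainder $\cR$ and a set $\cP$ of precise alternatives, such that
\begin{enumerate}
\item[(i)] $|\cC|\le C$, and each $x\in\cC$ has $\delta_x\le Cu$ and $s_x(1)\le Cu^2$;
\item[(ii)] $\sum_{x\in\cR}\sigma_x^2\le Cu^2$;
\item[(iii)] $\P(\mu_x>4t)\le8\,\P(X_x(1)>t)$ for all $x\in\cP$ and $t\ge0$.
\end{enumerate}
\end{lemma}

The proof is in Appendix \ref{app-structure}. Its main point is that many noisy alternatives of the same scale cannot coexist. Measuring all but one of them would raise the level that the last one has to beat, and its value curve would become S-shaped.

\subsection{Comparing the Posterior Value with the Prior-value}

\begin{proposition}\label{upper}
Let $\pi$ be any policy, and let $S$ be the random set of alternatives in $\cP$ that it measures. Then
\[
V^\pi\le C\,\E^\pi\Big[u+\max_{x\in\cC}\sqrt{s_x(Z_x)}+v(1_S)\Big].
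\]
\end{proposition}

\begin{proof}
Since all prior means are nonpositive,
\[
\max_x\theta_x^N\le\sum_{x\in\cC}|\theta_x^N-\theta_x^0|+\Big(\sum_{x\in\cR}(\theta_x^N-\theta_x^0)^2\Big)^{1/2}+\max_{x\in S}(\theta_x^N)^+,
\]
where an empty maximum is zero. The Burkholder--Davis--Gundy inequality gives $\E|Y_N|\le C\,\E\langle Y\rangle_N^{1/2}$ for a continuous martingale $Y$ started at zero \cite[Ch.~IV]{RY}. With $|\cC|\le C$, this bounds the first term. The second term has mean at most $(\sum_{\cR}\sigma_x^2)^{1/2}\le Cu$. Since $S$ is $\mathcal F^N$-measurable, the third has mean at most $\E\max_{x\in S}\mu_x^+$.

We bound the last quantity by the usual decoupling argument for maxima (see \cite{dG}). Fix $t\ge0$, and put $q_x=\P(X_x(1)>t)$ and $Q=\sum_{x\in S}q_x$. List $S$ in the order of first measurement. Let $E_x$ be the event that $x\in S$ and that the sum of the $q_y$ up to and including $x$ is at most $1$. This event is decided without any observation of $x$, so it is independent of $\mu_x$. By Lemma \ref{structure}(iii),
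\[
\P\big(\max_{x\in S}\mu_x^+>4t\big)\le\P(Q>1)+8\sum_{x\in\cP}q_x\P(E_x)\le9\,\E\min(Q,1)\le18\,\E\Big[1-\prod_{x\in S}(1-q_x)\Big].
\]
Alternative $1$ has prior mean zero and is not in $S$, so the last bracket integrates over $t\ge0$ to $v(1_S)$. Hence $\E\max_{x\in S}\mu_x^+\le72\,\E v(1_S)$.
\end{proof}

\begin{theorem}\label{gap}
For independent normal beliefs satisfying Assumption \ref{A}, every policy has $V^\pi\le C(F^\pi+u)$. In particular,
\[
V^*\le CF^*\qquad\text{and}\qquad V^{\KG}\le CF^{\KG}.
\]
\end{theorem}

\begin{proof}
For $x\in\cC$, monotonicity, \eqref{g2} and Lemma \ref{structure}(i) give
\[
v(Z)\ge v(Z_xe_x)=g\big(\max(\delta_x,\delta_2),s_x(Z_x)\big)\ge\sqrt{s_x(Z_x)/2\pi}-Cu.
\]
Also $v(Z)\ge v(1_S)$. Apply Proposition \ref{upper}, and recall that $u\le F^{\KG}\le F^*$.
\end{proof}

The allocation built by greedily maximizing $v$ has value at least $(1-1/e)F^*$, by \cite{NWF} applied to $N$ copies of each alternative. By Theorem \ref{gap} it earns a constant fraction of $V^*$, although it is fixed before any data are seen.

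\subsection{Guarantees for the Knowledge Gradient Policy}

We now run KG and write $V=V^{\KG}$. The next lemma confines the relevant posterior means to an interval of length $O(V)$.

\begin{lemma}\label{good}
There is an absolute constant $C_1$ such that, for $t=C_1V$, the following event $\mathcal G$ has probability at least $1/2$: for all $n\le N$ and $x\in\cC$,
\[
\max_y\theta_y^n\le t,\qquad|\theta_x^n|\le t,\qquad s_x(Z_x)\le t^2.
\]
\end{lemma}

\begin{proof}
Let $U_n=\max_y\theta_y^n$. For $x\in\cC\setminus\{1\}$ consider the continuous martingale $D=\theta_x+\delta_x-\theta_1$. It starts at zero and has $\langle D\rangle_N=s_x(Z_x)+s_1(Z_1)$. Since $\delta_x\le Cu\le CV$,
\[
\E|D_N|\le\delta_x+\E(U_N-\theta_x^N)+\E(U_N-\theta_1^N)=2V+2\delta_x\le CV.
\]
For $b>0$ let $\tau$ be the first time at which $|D|=b$. Doob's inequality gives $\P(\tau\le N)\le\E|D_N|/b$. Moreover $\E\langle D\rangle_{\tau\wedge N}=\E D_{\tau\wedge N}^2\le b\,\E|D_N|$. Therefore $\P(\langle D\rangle_N>b^2)\le CV/b$. Taking $b$ to be a large multiple of $V$, we get $s_x(Z_x)\le b^2$ for all $x\in\cC$, including $x=1$, with probability at least $5/6$.

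Next stop each $\theta_x$, $x\in\cC$, when its quadratic variation first exceeds $b^2$, and apply Doob's inequality to the square of its displacement. Outside a further event of probability at most $|\cC|b^2/r^2$, we have $|\theta_x^n+\delta_x|\le r$ for all $n$ and all $x\in\cC$. Finally, $U_n-\theta_1^n$ is a nonnegative submartingale with terminal mean $V$, so it ever exceeds $r$ with probability at most $V/r$. Take $r$ to be a large multiple of $b$.
\end{proof}

\begin{theorem}\label{lower}
For independent normal beliefs satisfying Assumption \ref{A}, with $\kappa_x\le K$ for all $x$,
\[
\min\{V^{\KG},F^{\KG}\}\ge c\,\rho(N,K)\,V^*.
\]
\end{theorem}

\begin{proof}
By Theorem \ref{gap} it is enough to bound $V$. Since $1,2\in\cC$, on $\mathcal G$ we have $|\max_{y\ne x}\theta_y^n|\le t$ for every $x$ and $n$.

\emph{Precise alternatives.} Fix $S\subseteq\cP$ with $|S|\le N$, and put $w_x=\E(X_x(1)-t)^+=g(\delta_x+t,s_x(1))$. On $\mathcal G$, formula \eqref{kg} gives $\nu_x^n\ge w_x$ as long as $x$ is unmeasured. At time $n<|S|$, at least one of the $n+1$ members of $S$ with the largest $w_x$ is unmeasured. So $\max_x\nu_x^n$ is at least the $(n+1)$st largest of these numbers. Summing over $n$ gives $V\ge\frac12\sum_{x\in S}w_x$, and
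\begin{equation}\label{prec}
v(1_S)\le t+\sum_{x\in S}w_x\le CV.
\end{equation}

\emph{Core alternatives.} Fix $x\in\cC$. If $\sigma_x^2\le2t^2$, then $\sqrt{s_x(N)}\le CV$. Otherwise, on $\mathcal G$ the posterior variance $p$ of $\mu_x$ always lies in $[\sigma_x^2/2,\sigma_x^2]$. The variance of its next update is then $p^2/(p+\sigma_W^2)\ge s_x(1)/4$. By \eqref{kg},
\[
V\ge\tfrac N2\,g\big(2t,s_x(1)/4\big).
\]
Put $\lambda=V/\sqrt{s_x(1)}$. The inequality reads $\lambda\ge\frac N4g(4C_1\lambda,1)$, so $\lambda e^{16C_1^2\lambda^2}\ge cN$ by \eqref{g2}. Thus $\lambda\ge c\sqrt{\log N}$. Since $s_x(N)\le\min(N,1+K)\,s_x(1)$, in both cases
\begin{equation}\label{core}
\sqrt{s_x(N)}\le CV/\rho(N,K).
\end{equation}
Inserting \eqref{prec}, \eqref{core} and $u\le V$ into Proposition \ref{upper} gives $V^*\le CV/\rho(N,K)$.
\end{proof}

\section{Analysis of a Worst-case Submodular Instance}\label{sec-example}

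We show that Theorem \ref{lower} is sharp in both $N$ and $K$. Fix them, and put
\[
\kappa=\min(N,K),\qquad\sigma^2=1+\kappa,\qquad\sigma_W^2=\kappa\sigma^2.
\]
The instance has $N+2$ independent alternatives.
\begin{itemize}
\item Alternatives $1$ and $2$ are \emph{contenders} with prior $\mathcal N(0,\sigma^2)$. Their variance function $s(k)$ satisfies $s(1)=1$.
\item The other $N$ are \emph{long shots} with prior $\mathcal N(-m,L^2)$ and variance function $\bar s(k)$. Here $L$ is large, and $m$ is defined by $g(m,\bar s(1))=1/N$.
\end{itemize}
Limits in this section are taken as $L\to\infty$. We have $L^2-\sigma_W^2\le\bar s(1)\le L^2$, $m/L\to\infty$, and $m^2=O(L^2\log L)$ by \eqref{g2}. The derivatives in \eqref{g1} then give, for every fixed $b$,
\begin{equation}\label{flat}
g(m+b,\bar s(1))\to1/N,\qquad g(m,L^2+\sigma^2)\to1/N.
\end{equation}
For large $L$ all $\kappa_x$ are at most $K$.

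\begin{lemma}\label{subm}
For all sufficiently large $L$, this instance satisfies Assumption \ref{A}.
\end{lemma}

The proof, in Appendix \ref{app-subm}, covers allocations of every size.

\begin{theorem}\label{sharp}
For all sufficiently large $L$, this instance has
\[
\max\{V^{\KG},F^{\KG}\}\le2\sqrt{\log N}+1,\qquad V^*\ge F^*\ge\sqrt{\min(N,K)/4\pi}.
\]
Consequently, over independent normal instances satisfying Assumption \ref{A} with all $\kappa_x\le K$, the infima of $V^{\KG}/V^*$ and of $F^{\KG}/F^*$ both lie between $c\rho(N,K)$ and $C\rho(N,K)$.
\end{theorem}

\begin{proof}
We have $F^*\ge v(Ne_1)=\sqrt{s(N)/2\pi}$ and $s(N)\ge\kappa/2$.

Under KG, let $D_n=\theta_1^n-\theta_2^n$ and $r=\sqrt{2\log N}$. Let $\tau$ be the first integer time with $|D_n|>r$, or $N$ if there is none. We claim that, with probability tending to one, no contender is measured from time $\tau$ on.

Generate $N$ observations of each alternative in advance. Let $E_b$ be the event that all the resulting posterior means lie in $[-b,b]$ for the contenders and below $-b$ for the long shots. Since $m/L\to\infty$, we have $\lim_{b\to\infty}\liminf_L\P(E_b)=1$. At each time $n<N$ some long shot is unmeasured. On $E_b$ and for large $L$, its knowledge gradient exceeds $1/(2N)$ by \eqref{flat}. If $|D_n|>r$, the knowledge gradient of either contender is at most $g(r,1)\le\phi(r)<1/(2N)$. So a long shot is measured and $D_n$ does not change. This proves the claim.

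The increments of $D$ are conditionally normal with variance at most $1$. Hence $|D_\tau|\le r+\max_{n\le N}|\zeta_n|$, where the $\zeta_n$ are the standardized innovations. By Jensen's inequality, $\E\max_n\zeta_n^2\le4\log(N\,\E e^{\zeta_1^2/4})\le6\log N$. Since $\langle D\rangle_N\le N$, the claim gives
\[
\E D_N^2=\E[s(Z_1)+s(Z_2)]=\E D_\tau^2+o(1)\le(\sqrt2+\sqrt6)^2\log N+o(1).
\]
Now use $\max_x\theta_x\le\max(\theta_1,\theta_2)+\sum_{x>2}(\theta_x-\theta_1)^+$. Under any policy, Jensen's inequality bounds the mean of the last sum by $Ng(m,L^2+\sigma^2)=1+o(1)$. Applying this to KG and to each fixed allocation, we get
\[
V^{\KG}\le\tfrac12\E|D_N|+1+o(1),\qquad F^{\KG}\le\E\sqrt{\frac{s(Z_1)+s(Z_2)}{2\pi}}+1+o(1).
\]
The stated bound follows because $\sqrt2+\sqrt6<4$. The last assertion follows from Lemma \ref{subm}, Theorem \ref{lower} and the fact that both ratios are at most $1$.
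\end{proof}

For $N=K=2000$ the theorem gives $F^{\KG}/F^*<0.52$, and the ratio tends to zero as $N=K$ grows. This contradicts Theorem 4.14 of \cite{WP}, and hence Proposition 4.12 there, from which that theorem is derived. The proof of the proposition uses, in effect, that the next choice of KG has on average the largest \emph{prior} increment $v(Z+e_x)-v(Z)$. But KG maximizes the increment conditional on the data that produced $Z$. In our instance it leaves the contenders exactly when their observed gap is large. Fresh data would often leave them close, so their prior increment remains far above $1/N$.

\section{Finite-time Analysis for Correlated Beliefs}

We now allow any positive semidefinite $\Sigma^0$. Our instances have one alternative of known value, and the correlations among the others are arbitrarily small.

A \emph{template} is a finite set $\mathcal Y$ with weights $w_x>0$ and a symmetric matrix $A$ with zero diagonal. For large $\Delta$, let $\xi\sim\mathcal N(0,R)$ with $R=I+A/\Delta$, and set
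\[
\mu_0=0,\qquad\mu_x=L_x(\xi_x-\Delta),\qquad L_x=w_x/g(\Delta,1)\qquad(x\in\mathcal Y).
\]
Then $\E\mu_x^+=w_x$. We record an observation $W$ of $x\in\mathcal Y$ as $\zeta_x=W/L_x+\Delta$. Limits in this section mean $\sigma_W\to0$ followed by $\Delta\to\infty$. In this limit, the first observations $(\zeta_x)_{x\in\mathcal Y}$ converge in total variation to independent standard normals. The next two lemmas are proved in Appendices \ref{app-corr} and \ref{app-index}.

\begin{lemma}\label{corr}
For every template, every sufficiently large $\Delta$, and every sufficiently small $\sigma_W>0$ (depending on $\Delta$), Assumption \ref{A} holds.
\end{lemma}

\begin{lemma}\label{index}
Suppose that the history consists of one observation $\zeta_y$ of each $y\in S\subseteq\mathcal Y$. Uniformly over bounded sets of observations, the knowledge gradient of $x$ tends to zero if $x\in S\cup\{0\}$, and otherwise to the index
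\[
I_x=w_x\exp\Big(\sum_{y\in S}\big(A_{xy}\zeta_y-A_{xy}^2/2\big)\Big).
\]
In particular, $v(e_x)\to w_x$.
\end{lemma}

Call $x\in\mathcal Y$ \emph{isolated} if its row of $A$ is zero.

\begin{theorem}\label{corrthm}
Fix $N\ge2$. Over correlated normal instances satisfying Assumption \ref{A},
\[
\frac1N\le\inf\frac{F^{\KG}}{F^*}\le\frac9N,\qquad\inf\frac{V^{\KG}}{V^*}=\inf\frac{F^*}{V^*}=0.
\]
\end{theorem}

\begin{proof}
Submodularity gives $v(z)\le\sum_xz_xv(e_x)$. Hence $F^*\le Nu\le NF^{\KG}$.

\emph{The prior-value.} As is usual in lower bounds for adaptivity gaps (see \cite{BSZ}), we let the outcomes steer the policy along one of many paths. Fix a small $\varepsilon>0$. The template contains $N$ isolated alternatives of weight $e^{-N\varepsilon}$. It also contains all words $a\in\{-1,0,1\}^n$ with $0\le n<N$, which form a tree rooted at the empty word. Give $a$ the weight $\exp(-\sum_ja_j^2/2-n\varepsilon)$. Let the entry of $A$ between $a$ and its prefix of length $j-1$ be $a_j$, for $1\le j\le n$, and let all other entries be zero.

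Suppose that the first $n$ nodes of a path from the root have been measured, with observations $\zeta_1,\dots,\zeta_n$. An unmeasured child $a$ of a measured node has
\[
\log I_a=\sum_{j\le\text{length}(a)}(a_j\zeta_j-a_j^2-\varepsilon),
\]
and its proper descendants have index at most $e^{-\varepsilon}I_a$. The expression $a_j\zeta_j-a_j^2$ is maximized by $a_j^*=\operatorname{sign}(\zeta_j)1\{|\zeta_j|>1\}$. Its maximum is nonnegative, and exceeds the other two values by at least $\big||\zeta_j|-1\big|$.

Consider the event that $\big||\zeta_j|-1\big|>N\varepsilon$ and $|\zeta_j|\le1/\varepsilon$ for all $j$ along the path $a^*$. Along this path the log-index starts at zero and falls by at most $\varepsilon$ per step. By induction, at time $n$ the node $(a_1^*,\dots,a_n^*)$ has the largest index, by a factor of at least $e^\varepsilon$. So in the limit KG follows $a^*$ on this event, by Lemma \ref{index}. The limiting probability of the event tends to one as $\varepsilon\to0$, and all weights are at most $1$. Therefore, up to a term that vanishes with $\varepsilon$,
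\[
\limsup F^{\KG}\le\sum_{n\ge0}\big(\E e^{-(a_1^*)^2/2}\big)^n=\frac1{2\bar\Phi(1)(1-e^{-1/2})}<8.1.
\]
Measuring each isolated alternative once has value at least $Ne^{-N\varepsilon}\Phi(\Delta)^{N-1}$ in the limit $\sigma_W\to0$. Hence $\liminf F^*\ge Ne^{-N\varepsilon}$. Letting $\varepsilon\to0$ proves the bound $9/N$.

\emph{The posterior value.} Take $N$ isolated alternatives of weight $1$, and a block $y_0,\dots,y_J$ of weight $1/2$ each. Put $A_{y_0y_j}=A_{y_jy_0}=j$, and let all other entries be zero. Then $\limsup F^*\le N$.

Let $E$ be the event that KG ever measures a member of the block. By Lemma \ref{index}, $\P(E)\to0$. This event is decided without observing the block, so it is independent of the true means in the block. Off $E$ their posterior means are negative. Jensen's inequality gives
\[
V^{\KG}\le\sum_x\E(\theta_x^N)^+\le N+\P(E)(J+1)/2\to N.
\]
On the other hand, a policy may measure $y_0$ and then the $y_j$ with the largest knowledge gradient. By Lemma \ref{index} and Fatou's lemma,
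\[
\liminf V^*\ge\frac12\int\max_{1\le j\le J}e^{j\zeta-j^2/2}\,\phi(\zeta)\,d\zeta=\frac12\int\max_{1\le j\le J}\phi(\zeta-j)\,d\zeta\ge\frac J6.
\]
Since $J$ is arbitrary, both infima are zero.
\end{proof}

\section{Conclusion}

For independent normal beliefs, a submodular value of information makes a fixed allocation optimal up to a constant factor among all sequential policies. It gives the same guarantee to the knowledge gradient exactly when $\min(N,K)=O(\log N)$. At higher noise levels the policy can lose a factor of order $\sqrt{N/\log N}$, and no more, under either criterion. For correlated beliefs the hypothesis guarantees, up to a constant, only the prior-value of the first measurement, and it guarantees no fraction of the sequential optimum. The constants in our positive results are far from practical, and our hard instances have more alternatives than measurements. Sharp constants, and the worst case when $N$ is much larger than $M$, remain open.

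\appendix
\section{Proofs}

For independent beliefs we use the following identity. Fix an alternative $x$ and an allocation $z$ with $z_x=0$, and let $T=\max_{y\ne x}X_y(z_y)$. Conditioning on $T$ gives
\begin{equation}\label{h}
h(k):=v(z+ke_x)-v(z)=\E\,g\big(|T-\theta_x^0|,s_x(k)\big).
\end{equation}
The case $x=y$ of Assumption \ref{A} says that every such $h$ is concave on the nonnegative integers. In particular it gives $h(2k)\le2h(k)$.

\subsection{Proof of Lemma \ref{structure}}\label{app-structure}

For $x\ge3$ we have $v(ke_x)=g(\delta_x,s_x(k))$ and $1/s_x(1)-1/s_x(2)=\kappa_x/(2\sigma_x^2)$. So $v(2e_x)\le2v(e_x)$ and \eqref{g3} give
\begin{equation}\label{axis}
\kappa_x\delta_x^2\le(4\log2)\,\sigma_x^2.
\end{equation}
Let $\cP=\{x\ge3:\kappa_x<3\}$, and call the other $x\ge3$ \emph{noisy}.

\emph{Step 1: precise alternatives.} Let $x\in\cP$. Rescale so that $\sigma_x=1$, and put $b=1+\kappa_x<4$. At $t\ge0$, the ratio of the density of $\mu_x/b$ to that of $X_x(1)$ is
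\[
\frac{b\,\phi(bt+\delta_x)}{\sqrt b\,\phi(\sqrt b\,(t+\delta_x))}=\sqrt b\,\exp\Big(\frac{\kappa_x\delta_x^2}2-\frac{b\kappa_xt^2}2\Big)\le8,
\]
by \eqref{axis}. Integrating gives (iii).

\emph{Step 2: single measurements.} If $x$ is noisy, then $s_x(1)\ge3\sigma_x^2/(4\kappa_x)$. So \eqref{axis} gives
\begin{equation}\label{near}
\delta_x^2\le4s_x(1),
\end{equation}
and $u\ge v(e_x)\ge g(2,1)\sqrt{s_x(1)}$. For the two leading alternatives, write $s_i=s_i(1)$. Then
\[
g(\delta_2,s_1+s_2)\le v(e_1+e_2)\le v(e_1)+v(e_2)=g(\delta_2,s_1)+g(\delta_2,s_2).
\]
By \eqref{g1}, $g(\delta_2,\cdot)$ is strictly convex on $[0,\delta_2^2]$, and it vanishes at zero. So the display forces $\delta_2^2\le s_1+s_2$, and then $u\ge g(\sqrt2,1)\sqrt{\max(s_1,s_2)}$. Thus there is an absolute constant $C_0$ such that, with $a_0=C_0u^2$, we have $s_x(1)\le a_0$ and $\delta_x^2\le4a_0$ for every $x\notin\cP$.

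\emph{Step 3: few noisy alternatives share a scale.} Call a noisy $x$ \emph{active at level $a$} if $s_x(1)\le a\le\sigma_x^2/2$. We claim that at most $\ell_0$ alternatives are active at any level, for an absolute constant $\ell_0$.

Rescale so that $a=1$. For an active $y$, let $k_y\ge1$ be the largest integer with $s_y(k_y)\le1$. Since $s_y(k+1)\le2s_y(k)$ for $k\ge1$, we have $s_y(k_y)>1/2$. Also $\delta_y\le2$ by \eqref{near}, and
\[
\frac1{s_y(k_y)}-\frac1{s_y(2k_y)}=\frac12\Big(\frac1{s_y(k_y)}-\frac1{\sigma_y^2}\Big)\ge\frac14.
\]
Suppose that $x$ and $\ell\ge1$ further alternatives $y$ are active. Apply \eqref{h} with $z=\sum_yk_ye_y$. Alternative $1$ is unmeasured, so $T=\max(0,\max_yX_y(k_y))$. Put $Y=g(T+\delta_x,s_x(k_x))\le1/2$. From $h(2k_x)\le2h(k_x)$ and \eqref{g3} we get
\[
\E\big[Y(e^{T^2/8}-2)\big]\le0.
\]
The factor $e^{T^2/8}-2$ is at least $1$ when $T\ge3$, and at least $-1$ always. Hence
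\[
\E Y\le2\,\E[Y;T<3]\le\P(T<3)\le\Phi(5\sqrt2)^\ell.
\]
On the other hand, $\E T\le\sqrt{2\log(\ell+1)}$. By Jensen's inequality and \eqref{g2},
\[
\E Y\ge g\big(2+\sqrt{2\log(\ell+1)},\,1/2\big)\ge c(\ell+1)^{-C}.
\]
The two bounds are incompatible for large $\ell$, which proves the claim.

\emph{Step 4: the partition.} Let $\cC$ consist of $1$, $2$ and the noisy $x$ with $\sigma_x^2\ge2a_0$. The latter are all active at level $a_0$, so $|\cC|\le\ell_0+2$. With Step 2 this gives (i). Let $\cR$ consist of the remaining noisy alternatives. Each $x\in\cR$ has $s_x(1)\le\sigma_x^2/4$, so it is active at every level in $[\sigma_x^2/4,\sigma_x^2/2]\subset(0,a_0)$. Integrating the number of active alternatives over $(0,a_0)$ gives $\sum_{\cR}\sigma_x^2/4\le\ell_0a_0$, which is (ii). \qed

\subsection{Proof of Lemma \ref{subm}}\label{app-subm}

All estimates below are uniform in the allocation $z$.

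\emph{Mixed differences.} Let $G_x^k$ be the distribution function of $X_x(k)$, and put $B_x=G_x^{z_x}-G_x^{z_x+1}$. Since $v(z)=\int\big(1\{t>0\}-\prod_xG_x^{z_x}(t)\big)\,dt$, the second difference in two distinct alternatives $x,y$ equals
\[
-\int B_x(t)B_y(t)\prod_{i\ne x,y}G_i^{z_i}(t)\,dt.
\]
For almost every $t$, $B_x(t)$ has the sign of $t-\theta_x^0$. So the difference is nonpositive when $x$ and $y$ have the same prior mean.

By symmetry it remains to take $x=1$ and a long shot $y$. The function $B_1$ is odd almost everywhere and nonnegative on $(0,\infty)$. It is therefore enough to show that $H=B_y\prod_{i\ne1,y}G_i^{z_i}$ satisfies $H(-t)\le H(t)$ for almost every $t>0$. For $t>m$ we have $H(-t)\le0\le H(t)$.

Let $0<t<m$. We use the standard bounds $1/2\le\phi(q)/\bar\Phi(q)\le q+1$ for $q\ge0$. The lower bound and $s(z_2)\le\sigma^2$ give
\[
G_2^{z_2}(-t)\le e^{-t/(2\sigma)}G_2^{z_2}(t).
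\]
We also claim that
\[
0\le B_y(-t)\le e^{\beta t}B_y(t),\qquad\beta=\frac{2m}{\bar s(1)}+\frac2{\sqrt{\bar s(1)}}.
\]
If $z_y=0$, then $B_y(\pm t)=\bar\Phi\big((m\pm t)/\sqrt{\bar s(1)}\big)$, and the claim follows by integrating the upper bound on $\phi/\bar\Phi$. If $z_y\ge1$, it follows from
\[
B_y(\pm t)=\int_{\bar s(z_y)}^{\bar s(z_y+1)}\frac{m\pm t}{2r}\,\phi_r(m\pm t)\,dr,\qquad\frac{\phi_r(m-t)}{\phi_r(m+t)}=e^{2mt/r}.
\]
The other factors of $H$ are nondecreasing, and $\beta\to0$. So $H(-t)\le H(t)$ once $\beta\le1/(2\sigma)$.

\emph{Repeated measurements.} We must show that $h$ in \eqref{h} is concave on the integers. It suffices to prove $h(2)\le2h(1)$, and $h''(k)\le0$ for real $k\ge1$. Write $\delta=T-\theta_x^0$ and $s=s_x(k)$. Using \eqref{g1}, $s'=\sigma_x^2\kappa_x/(k+\kappa_x)^2$ and $s''=-2s'/(k+\kappa_x)$, we find
\begin{equation}\label{h2}
h''(k)=\frac{(s')^2}{4s^2}\,\E\Big[\phi_s(\delta)\Big(\delta^2-s-\frac{4ks}{\kappa_x}\Big)\Big].
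\end{equation}

Let $x=1$; the case $x=2$ is the same. Then $\delta=T$, and $T=X_2(z_2)$ outside an event of probability at most $N\bar\Phi(m/\sqrt{L^2+\sigma^2})\to0$. If $T$ is replaced by $X_2(z_2)\sim\mathcal N(0,r)$, then
\[
\E[\phi_s(T)(T^2-s)]=-\frac{s^2}{\sqrt{2\pi}\,(s+r)^{3/2}},\qquad h(k)=\frac{\sqrt{r+s(k)}-\sqrt r}{\sqrt{2\pi}}.
\]
The first expression and $h(2)-2h(1)$ are negative and continuous on the compact set $r\in[0,\sigma^2]$, $s\in[1,\sigma^2]$. Both are expectations of functions of $T$ that are bounded independently of $L$ and $k$. So for large $L$ they remain negative with the true $T$. By \eqref{h2} this settles the contenders.

Let $x$ be a long shot. Then $\delta=T+m$ and $|T|\le\sum_{y\ne x}|X_y(z_y)-\theta_y^0|$, so $\E\delta^2=O(L^2\log L)$. Since $\phi_s(\delta)$ is a decreasing function of $\delta^2$, we have $\E[\phi_s(\delta)\delta^2]\le\E\phi_s(\delta)\,\E\delta^2$. But $4ks/\kappa_x\ge4\bar s(1)L^2/\sigma_W^2$, which is of order $L^4$. So \eqref{h2} is negative for large $L$. Finally, \eqref{g1} and \eqref{flat} give
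\[
h(2)-h(1)\le\frac{\sigma_W^2}{\sqrt{\bar s(1)}}\to0,\qquad h(1)\ge\P(|T|\le\sigma)\,g(m+\sigma,\bar s(1))\ge\frac{(2\Phi(1)-1)^2}N-o(1).
\]
Hence $h(2)\le2h(1)$ for large $L$. \qed

\subsection{Proof of Lemma \ref{corr}}\label{app-corr}

Constants in this proof and the next may depend on the template. Measuring alternative $0$ does not change $v$, so we ignore it.

\emph{Reduction to finitely many inequalities.} Let $z$ have support $S\subseteq\mathcal Y$. Put $d_x=\sigma_W^2/(L_x^2z_x)$ for $x\in S$, and $D=\operatorname{diag}(d)$. The posterior mean of $\xi_S$ is centered normal with covariance
\begin{equation}\label{Gamma}
\Gamma(d)=R_S(R_S+D)^{-1}R_S=R_S-D+DR_S^{-1}D+O(|d|^3).
\end{equation}
Let $p_\Gamma$ denote the $\mathcal N(0,\Gamma)$ density, and let $f_S(\xi_S)=\max(0,\max_{y\in\mathcal Y}\E[\mu_y\mid\xi_S])$. These conditional means are affine in $\xi_S$. Hence $v(z)=v_S(d):=\int f_S\,p_{\Gamma(d)}$, and $v_S$ is smooth near $d=0$.

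Write $\partial_x=\partial/\partial d_x$ and $S+x=S\cup\{x\}$. We will show that for large $\Delta$ the following hold at $d=0$, for all $S$ and distinct $x,y$:
\begin{align}
v_{S+x}-v_S>0\quad(x\notin S),\qquad\partial_xv_S&<0\quad(x\in S),\label{c0}\\
v_{S+x+y}-v_{S+x}-v_{S+y}+v_S&<0\quad(x,y\notin S),\label{c1}\\
\partial_xv_S-\partial_xv_{S+y}&<0\quad(x\in S,\ y\notin S),\label{c2}\\
\partial_x\partial_yv_S&<0\quad(x,y\in S).\label{c3}
\end{align}
These inequalities persist in a neighborhood of zero. For small $\sigma_W$, that neighborhood contains the vectors $d$ of all allocations. A repeated measurement of $x$ lowers $d_x$, so \eqref{c1}--\eqref{c3} give all the mixed differences in Assumption \ref{A}. For real $z_x\ge1$, the second derivative of $v$ in $z_x$ is $d_xz_x^{-2}(2\partial_xv_S+d_x\partial_x^2v_S)$, which is negative for small $\sigma_W$ by \eqref{c0}. At $z_x=0$ the first increment has a positive limit as $\sigma_W\to0$, by \eqref{c0}, while the second tends to zero. So \eqref{c0}--\eqref{c3} suffice.

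\emph{Proof of the inequalities.} The signs are unchanged if all $\mu_x$ are multiplied by $g(\Delta,1)$, so we may take $L_x=w_x$. Put $\psi_{xy}=\min(\mu_x^+,\mu_y^+)$ and write
\[
f_S=\sum_{x\in S}\mu_x^+-\sum_{\{x,y\}\subseteq S}\psi_{xy}+r_S.
\]
The remainder $r_S$ vanishes unless three coordinates of $\xi_S$ exceed $\Delta$, or some $y\notin S$ has $\E[\xi_y\mid\xi_S]>\Delta$. The regression coefficients are $O(1/\Delta)$, so for large $\Delta$ either case forces $|\xi_S|^2\ge3\Delta^2$. Also $|r_S|=O(|\xi_S|)$. Differentiating $p_{\Gamma(d)}$ at most twice at $d=0$ multiplies it by a polynomial of degree at most four, with coefficients that stay bounded as $\Delta\to\infty$. Thus the remainders contribute at most $e^{-3\Delta^2/2+O(\Delta)}$ in absolute value to each of \eqref{c0}--\eqref{c3}. In the same way, the pair terms contribute at most $e^{-\Delta^2+O(\Delta)}$.

The term $\mu_x^+$ integrates to $w_xg(\Delta,\Gamma_{xx}(d))$. It contributes $w_xg(\Delta,1)$ and $-w_x\phi(\Delta)/2$ to the two expressions in \eqref{c0}, and the other single terms contribute nothing. This proves \eqref{c0}.

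By \eqref{Gamma}, the entry $\Gamma_{ij}(d)$ depends up to second order only on $d_i$ and $d_j$. Up to first order it does not depend on $S$. Therefore the single terms contribute nothing to \eqref{c1}--\eqref{c3}, and the only pair that contributes is $\{x,y\}$. Differentiating the bivariate normal density shows that its three contributions are $-\E[\psi_{xy}Q]$ with, respectively,
\[
Q=1,\qquad Q=\tfrac12\eta_x^2+O(1),\qquad Q=\tfrac14\eta_x^2\eta_y^2+O(1+|\eta|^2),
\]
where $\eta=R_{\{x,y\}}^{-1}(\xi_x,\xi_y)^\top$.

Where $\psi_{xy}>0$ and $\xi_x^2+\xi_y^2\le3\Delta^2$, both $\eta_x$ and $\eta_y$ lie in $[\Delta/2,2\Delta]$, so $Q\ge1$ for large $\Delta$. This region contains the square $[\Delta+1,\Delta+2]^2$, which contributes at least $e^{-\Delta^2-O(\Delta)}$ to $\E[\psi_{xy}Q]$. The region $\xi_x^2+\xi_y^2>3\Delta^2$ contributes at most $e^{-3\Delta^2/2+O(\Delta)}$ in absolute value. So each expression in \eqref{c1}--\eqref{c3} is at most
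\[
-e^{-\Delta^2-O(\Delta)}+e^{-3\Delta^2/2+O(\Delta)},
\]
which is negative for large $\Delta$. \qed

\subsection{Proof of Lemma \ref{index}}\label{app-index}

Let $\Sigma$ be the current posterior covariance. Measuring $x$ moves the vector of posterior means by a standard normal multiple of $\Sigma e_x/\sqrt{\sigma_W^2+\Sigma_{xx}}$ \cite{FPD09}. Fix $\Delta$ and let $\sigma_W\to0$. For $x\in S\cup\{0\}$ we have $\Sigma e_x=O(\sigma_W^2)$, so the knowledge gradient tends to zero. For the other $x$, the limit of $\Sigma_{xx}$ is positive. The knowledge gradient then converges, uniformly on bounded sets, to its noiseless value
\[
\E[f_{S+x}\mid\xi_S=\zeta]-f_S(\zeta).
\]
Now let $\Delta\to\infty$ with $\zeta$ bounded. Given $\xi_S=\zeta$, we have $\xi_x\sim\mathcal N(\alpha,1-q)$, where
\[
\Delta\alpha\to\sum_{y\in S}A_{xy}\zeta_y,\qquad\Delta^2q\to\sum_{y\in S}A_{xy}^2.
\]
For large $\Delta$ we have $f_S(\zeta)=0$, and $f_{S+x}=\mu_x^+$ unless $|\xi_x|\ge c\Delta^2$. That event contributes at most $e^{O(\Delta^2)-c\Delta^4}$. Finally, since $g(\delta,1)\sim\phi(\delta)/\delta^2$ as $\delta\to\infty$,
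\[
\E[\mu_x^+\mid\xi_S=\zeta]=w_x\frac{g(\Delta-\alpha,1-q)}{g(\Delta,1)}=w_x\exp\big(\Delta\alpha-\Delta^2q/2+o(1)\big)\to I_x.
\]
All these estimates are uniform for bounded $\zeta$. \qed

\end{document}
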